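# When Does a Herd Turn Fatalistic? A Sharp Threshold for Strategic Substitutes in Network Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the time-dependent game of Liu, Zhao and Zhu, players on a degree-based SIS network keep their social activity fixed until the next information broadcast. Their payoffs depend on their infection probabilities at that time. We ask how contagious the disease can be before these decisions cease to be strategic substitutes. For the game up to the first broadcast, started from a small uniform infected fraction $i_0$, the sharp network-independent threshold is the basic reproduction number $R_0=2$. For every degree distribution, the game is submodular at all horizons if $R_0+10Mi_0\le2$, where $M$ is the largest individual exposure. For every $R_0>2$, submodularity fails for small seeds at some horizon on networks with sufficiently large hubs that can choose between two positive activity levels. It also fails in suitable two-strategy games on regular networks, which then have at least three Nash equilibria for an interval of rewards. These results correct an earlier unconditional submodularity statement. Finally, if the players average their payoffs over an exponentially distributed broadcast time, submodularity holds for every $R_0$ once the seed is small enough.

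## 1 Introduction

During an epidemic, the risk of going out depends on how many others go out. A common expectation is that people withdraw when others become more active, so that their decisions are strategic substitutes. There is also an opposing force. A person who will probably be infected anyway gains little from being careful, and may respond to higher risk with more activity. When this fatalism prevails, carelessness reinforces itself.

Liu, Zhao and Zhu [1] couple a population game with the degree-based mean-field epidemic model. They show that the decisions are strategic substitutes when payoffs are evaluated at the endemic steady state. Their Theorem 6 asserts the same for payoffs evaluated at any finite time, provided that all classes start with the same infected fraction. Its proof holds the infected fractions fixed under an integral when differentiating with respect to the social state. It also takes their time derivatives to be ordered by activity. Neither step is valid in general.

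In this paper, we ask how contagious a disease must be to make the herd fatalistic. An outbreak initially grows at rate $\gamma(R_0-1)$, while recovery erases past exposure at rate $\gamma$. We show that the threshold is the point $R_0=2$ at which these rates agree. Unless stated otherwise, the results concern the game up to the first broadcast, started from a uniform seed.

Below the threshold, we prove submodularity for all degree distributions, finite strategy sets and horizons, under an explicit bound on the seed. If no individual exposure exceeds $2$, any seed up to $1/2$ is allowed, and the conclusion also holds at every later broadcast. In both cases, the Nash equilibrium is unique if the network is regular or if all players choose between the same two activity levels.

Above the threshold, fatalism occurs for a broad class of networks. Take any unbounded degree distribution with finite variance, and a common strategy set with two positive activity levels. For any $R_0>2$, every sufficiently high truncation of this distribution violates submodularity at some horizon for all small seeds. On a regular network, the same happens for suitable strategy sets when $R_0>2$. It happens for every strategy set with two positive activity levels when $R_0\ge1+\sqrt2$.

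These failures occur at particular horizons. In [1], broadcasts follow an exponential clock. We prove that averaging the payoffs over this clock restores submodularity for every $R_0$, provided that the seed is small enough.

Section 2 reviews related work, and Section 3 sets up the game. Sections 4 and 5 treat the two sides of the threshold. Section 6 considers random broadcast times, and Section 7 concludes.

## 2 Related Work

We use the degree-based mean-field model of [2]. Games on this model have been studied at its steady state [3], and with behavior that adapts faster than the epidemic [4]. Incentives under transient network dynamics are studied in [5] for a different game, in which players invest in reducing contagion.

The idea of rational fatalism is due to Kremer [6], who showed in a model of HIV that highly active people may increase their activity when prevalence rises. Auld [7] studies the related effect of pessimistic expectations, and Toxvaerd [8] studies prevention under recurrent infection. Complementarities also arise when the benefit of activity depends directly on the activity of others [9, 10]. The payoff in [1] has no such term, and its steady-state game is submodular. The complementarity found here is therefore purely transient. To our knowledge, no network-independent threshold for it has been given before.

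Two ingredients have precedents. Lemma 3 is an SIS counterpart of the single-peak property of rank-one SIR models [11], with a different proof. The small-seed arguments of Sections 5 and 6 are guided by the fact that small SIS outbreaks follow one curve up to a time shift [12]. We prove all the estimates that we need directly.

## 3 Problem setting

### 3.1 The time-dependent game

Population $d$ consists of the players of degree $d$ and has mass $m^d>0$. There are finitely many populations, and $\bar d=\sum_d dm^d$. Population $d$ has finitely many distinct inactivity levels $s^d_i\in[0,1]$. A social state $x$ assigns mass $x^d_i\ge0$ to $s^d_i$, with $\sum_i x^d_i=m^d$.

We measure time in units of the infectious period, so that $\gamma=1$. With contagion rate $\lambda$, the *exposure* of a strategy is $\theta^d_i=\lambda d(1-s^d_i)$. Define
$$\langle f\rangle=\frac1{\bar d}\sum_{d,i}d\,x^d_i f(\theta^d_i),\qquad R=R(x)=\langle\theta\rangle,\qquad R_0=\max_xR(x),\qquad M=\max_{d,i}\theta^d_i>0.$$
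The weights in $\langle\cdot\rangle$ sum to one. The number $R(x)$ is the reproduction number under $x$, and $R_0$ is its value when everyone is as active as possible.

The epidemic model of [1] is
$$\dot I_\theta=-I_\theta+\theta S_\theta\Theta,\qquad S_\theta=1-I_\theta,\qquad \Theta=\langle I\rangle,\qquad I_\theta(0)=i_0\in(0,1).\tag{1}$$
Given $\Theta$, this defines $I_\theta$ for every real $\theta\ge0$. A prime denotes $\partial/\partial\theta$, and we often omit the subscript $\theta$. With relative reward $r<0$, the payoff at horizon $T>0$ is
$$F^d_i=s^d_ir-(1-s^d_i)I_\theta(T)=r+\frac{|r|\theta-\theta I_\theta(T)}{\lambda d},\qquad\theta=\theta^d_i.\tag{2}$$
A Nash equilibrium (NE) is a state at which every strategy in use maximizes (2) within its population.

The state $x$ is held fixed on $[t_0,T]$. We take $t_0=0$ except in connection with Theorem 2, where an arbitrary piecewise constant history of social states precedes $t_0<T$.

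Solving (1) for $S_\theta$ gives
$$S_\theta(t)=(1-i_0)e^{-t-\theta z(t)}+\int_0^te^{-v-\theta z(v)}\,dv,\qquad z(v)=\int_{t-v}^t\Theta(s)\,ds.\tag{3}$$
Hence $I_\theta(t)$ is strictly increasing and concave in $\theta$ for $t>0$. We use the notation
$$u=\theta\Theta,\qquad H=\theta S,\qquad Q=\langle\theta I\rangle,\qquad \bar\theta=Q/\Theta,\qquad g=\dot\Theta/\Theta,\qquad B=\dot I/S.$$
Since $|(1-y)e^{-y}|\le1$ for $y\ge0$, (3) gives $|H'|\le1$. Direct calculation from (1) gives
$$g=\langle\theta S\rangle-1=R-1-Q,\qquad \dot{\bar\theta}=\langle\theta(\theta-\bar\theta)S\rangle,\tag{4}$$
$$B=1+u-\frac1S,\qquad \dot B=ug-\frac BS=u(g-B)-B(1-B).\tag{5}$$

### 3.2 Strategic substitutes

A *shift* moves mass within one population from an exposure $\alpha$ to a higher exposure $\beta$. Let $\delta$ denote the derivative in this direction, normalized so that $\delta\langle f\rangle=f(\beta)-f(\alpha)$ for fixed $f$. Put $J=\delta I$, $h=\delta\Theta$ and $\rho=h/\Theta$. Then
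$$\dot J=-(1+u)J+uS\rho,\qquad J(t_0)=0,\qquad h=\langle J\rangle+I_\beta-I_\alpha.\tag{6}$$
This linear system is cooperative and has nonnegative forcing. Thus $J\ge0$ and $h\ge\langle J\rangle$, with $h>0$ for $t>t_0$. Applying $\delta$ to (4) gives
$$\dot\rho=p-\langle\theta J\rangle,\qquad p=H_\beta-H_\alpha.\tag{7}$$

**Definition 1.** The game is *submodular at $(x,T)$* if
$$\theta_2J_{\theta_2}(T)\ge\theta_1J_{\theta_1}(T)\tag{8}$$
for every shift and every pair $\theta_1<\theta_2$ of exposures available to one population. It is *strictly submodular* there if all these inequalities are strict.

By (2), condition (8) says that more activity by others lowers the gain from one's own activity. It is the condition $(\Sigma^d)^\top DF^d_c(x)\Sigma^c\le0$ of [1].

## 4 Behavior below the threshold

### 4.1 A criterion for submodularity

We first show that (8) holds whenever the relative perturbation $\rho$ does not decay too quickly.

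**Lemma 1.** *Suppose that $B_\theta(t)\le1$ for all $\theta\in[0,M]$ and $t\in[0,T]$.*

*(i) We have $H'>0$ and $H''<0$ for $\theta\in[0,M]$ and $t\in(0,T]$. In particular, $p\ge0$.*

*(ii) If also $\dot\rho\ge-(1-B_\theta)\rho$ on $[t_0,T]$ for all $\theta\in[0,M]$, then $\theta J_\theta(T)$ is strictly increasing on $[0,M]$.*

*Proof.* Differentiate $\dot H=\theta-(1+u)H$ in $\theta$, and use $1-uS=S(1-B)$. This gives
$$\dot H'=-(1+u)H'+S(1-B),\qquad \dot H''=-(1+u)H''-2\Theta H'.$$
Since $H'(0)=1-i_0$ and $H''(0)=0$, part (i) follows.

For (ii), let $Z=S\rho-J$ and $N=(\theta J)'$. From (6) and $\dot S=-BS$, we obtain
$$\dot Z=-(1+u)Z+S\,[\dot\rho+(1-B)\rho],\qquad \dot N=-(1+u)N+uZ+\theta H'h.$$
The first equation and $Z(t_0)\ge0$ give $Z\ge0$. The second equation and $N(t_0)=0$ then give $N(T)>0$ for $\theta>0$. ∎

The next lemma bounds the decay of $\rho$ in terms of the unperturbed epidemic.

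**Lemma 2.** *If $B_\theta+Q\le1$ for all $\theta\in[0,M]$ and $t\in[0,T]$, then the game is strictly submodular at $(x,T)$.*

*Proof.* Let $L=\langle\theta J\rangle$ and $E=\bar\theta h-L$. Equations (4), (6) and (7) give
$$\dot{\bar\theta}=\langle\theta^2S\rangle-(1+g)\bar\theta,\qquad \dot h=gh+\Theta(p-L),\qquad \dot L=-L-\Theta\langle\theta^2J\rangle+h\langle\theta^2S\rangle.$$
Therefore
$$\dot E=-E+Qp+\Theta\langle\theta(\theta-\bar\theta)J\rangle.$$
Since $J\ge0$ and $\langle J\rangle\le h$,
$$\langle\theta(\theta-\bar\theta)J\rangle=\langle(\theta-\bar\theta)^2J\rangle+\bar\theta\big(L-\bar\theta\langle J\rangle\big)\ge-\bar\theta E.$$
Lemma 1(i) gives $p\ge0$, so $\dot E\ge-(1+Q)E$. As $E(0)=0$, we have $E\ge0$, that is, $L\le Q\rho$. By (7), $\dot\rho\ge-Q\rho\ge-(1-B)\rho$, and Lemma 1(ii) applies. ∎

### 4.2 Arbitrary degree distributions

To verify the criterion, we split the outbreak at $t_1=\inf\{t\ge0:g(t)\le0\}\in[0,\infty]$.

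**Lemma 3.** *For $t\le t_1$, we have $\dot I_\theta(t)\ge-i_0e^{-t}$ for all $\theta\ge0$. For $t\ge t_1$, we have $g(t)\le0$.*

*Proof.* The function $V=\dot I$ satisfies
$$\dot V=-(1+u)V+H\dot\Theta.\tag{9}$$
Put $W_\theta(t)=\exp\big(t+\theta\int_0^t\Theta\big)$. Then
$$(WV)(t)=i_0\big(\theta(1-i_0)-1\big)+\int_0^t\theta\,WS\,\dot\Theta\,ds,\qquad (WS)(s)=1-i_0+\int_0^sW.$$
For $t\le t_1$, it follows that $WV$ increases strictly from $-i_0$ to $\infty$ as $\theta$ runs over $[0,\infty)$. This proves the first claim. If $t_1<\infty$, it also gives a number $\theta_*$ with $(\theta-\theta_*)V_\theta(t_1)\ge0$ for all $\theta$.

For $t\ge t_1$, put $y=\int_{t_1}^t\Theta$. Solving (9) from $t_1$ and averaging gives
$$\dot\Theta(t)=e^{-(t-t_1)}\big\langle V(t_1)e^{-\theta y}\big\rangle+\int_{t_1}^t\Big\langle H(s)\frac{W(s)}{W(t)}\Big\rangle\dot\Theta(s)\,ds.$$
The sign pattern implies $\langle V(t_1)e^{-\theta y}\rangle\le e^{-\theta_*y}\dot\Theta(t_1)\le0$. The kernel of the integral lies in $[0,M]$. Gronwall's inequality, applied to the positive part of $\dot\Theta$, now gives $\dot\Theta\le0$. ∎

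**Theorem 1.** *Consider any degree distribution and any finite strategy sets. If*
$$R(x)+10Mi_0\le2,$$
*then the game is strictly submodular at $(x,T)$ for every $T>0$, and $\theta I_\theta(T)$ is strictly convex on $[0,M]$. In particular, this holds at every social state if $R_0+10Mi_0\le2$.*

*Proof.* Since $\theta I=\theta-H$, Lemmas 1 and 2 reduce the theorem to the inequality $B_\theta+Q\le1$ for $\theta\in[0,M]$. Put $\varepsilon=Mi_0\le(2-R)/10$.

If $t_1=0$, then $\Theta\le i_0$ by Lemma 3, so $B+Q\le2M\Theta\le2\varepsilon<1$. Assume now that $t_1>0$.

*Before $t_1$.* Differentiate the second identity in (4), using $\langle(\theta-\bar\theta)\dot I\rangle=\Theta\dot{\bar\theta}$ and $\langle\theta S\rangle+Q=R$. With Lemma 3, this gives
$$\ddot{\bar\theta}+R\dot{\bar\theta}=-\big\langle(\theta-\bar\theta)^2\dot I\big\rangle\le M^2i_0e^{-t}.$$
Moreover, $\dot{\bar\theta}(0)\le\langle\theta^2\rangle\le2M$ and $\Theta\le i_0e^{(R-1)t}$. Hence
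$$\Theta\dot{\bar\theta}\le\chi(t):=e^{-t}\Big(2\varepsilon+\varepsilon^2\int_0^te^{(R-1)s}ds\Big),\qquad \int_0^\infty\chi=2\varepsilon+\frac{\varepsilon^2}{2-R}\le2.1\,\varepsilon.$$
Let $\eta=B-g=B+Q-(R-1)$. From (5) and $\dot Q=gQ+\Theta\dot{\bar\theta}$,
$$\dot\eta=-(u+Q)\eta-B\,(2-R-\eta)+\Theta\dot{\bar\theta}.$$
Whenever $0\le\eta\le2-R$, we have $B=\eta+g\ge0$, and so $\dot\eta\le\chi$. Since $\eta(0)\le\varepsilon$ and $3.1\varepsilon<2-R$, it follows that $\eta\le3.1\varepsilon$ up to $t_1$. Thus $B+Q\le R-1+3.1\varepsilon\le1$.

*After $t_1$.* Suppose that $t_1<\infty$. Then $g(t_1)=0$, so $Q(t_1)=R-1$ and $B(t_1)\le3.1\varepsilon$. Lemma 3 and (5) give $\dot B\le-B/S$, so the bound $B\le3.1\varepsilon$ persists. Next,
$$\frac d{dt}\frac1S=\frac1S\Big(1+u-\frac1S\Big),\qquad 1+u(t)\le1+u(t_1)\le\frac1{S(t_1)}+3.1\varepsilon.$$
Hence $1/S(t)\le1/S(t_1)+3.1\varepsilon$, which implies $I(t)\le I(t_1)+3.1\varepsilon$. Multiplying by $\theta$ and averaging gives $Q\le R-1+6.2\varepsilon$. Therefore $B+Q\le R-1+9.3\varepsilon\le1$. ∎

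Theorem 1 allows hubs whose infection probability comes arbitrarily close to one. A high personal risk is therefore not enough to produce fatalism.

### 4.3 Later broadcasts

When all exposures are moderate, the conclusion survives arbitrary earlier changes of behavior.

**Theorem 2.** *Suppose that $M\le2$ and $i_0\le1/2$. After any piecewise constant history of social states on $[0,t_0)$, the game on $[t_0,T]$ is strictly submodular at every state and every $T>t_0$. Moreover, $\theta I_\theta(T)$ is strictly convex on $[0,M]$.*

*Proof.* Let $I_2$ be the solution of (1) with $\theta=2$. Monotonicity in $\theta$ gives $\Theta\le I_2$ at all times. Thus $\dot I_2\le I_2(1-2I_2)$, and $I_\theta\le1/2$ for $\theta\le2$.

For such $\theta$, put $\Xi=1/S_\theta-(\theta+2)I_2$. Then $\Xi(0)\ge0$, because $4i_0(1-i_0)\le1$. From (1),
$$\dot\Xi=\Big(2-\frac1{S_\theta}\Big)\Big(\frac1{S_\theta}-(\theta+2)\Theta\Big)-(1+2\Theta)\Xi\ \ge\ \Big(1-\frac1{S_\theta}-2\Theta\Big)\Xi.$$
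Hence $\Xi\ge0$, and so $1-B=1/S_\theta-\theta\Theta\ge2\Theta$. Lemma 1(i) gives the convexity and $p\ge0$. By (7),
$$\dot\rho\ge-2\langle J\rangle\ge-2\Theta\rho\ge-(1-B)\rho.$$
Lemma 1(ii) completes the proof. ∎

### 4.4 Equilibrium analysis

A *step* is the interval between two consecutive exposures of one population. We call the steps *ordered* if they are pairwise distinct intervals and none lies in the interior of another. This holds for any strategy set on a regular network. It also holds for any degree distribution when all populations share the same two strategies.

**Corollary 1.** *Suppose that the steps are ordered. If $R_0+10Mi_0\le2$, or in the setting of Theorem 2, the game has exactly one NE for every horizon and every $r<0$.*

*Proof.* A population game with continuous payoffs has an NE [13]. For a step $e$, let $y_e(x)$ be the mass of its population at or above its upper endpoint. Let $\mu_e(x)$ be the secant slope of $\theta I_\theta(T)$ over $e$. The payoff (2) is concave in $\theta$. At an NE, therefore, $y_e>0$ implies $\mu_e\le|r|$, and $y_e<m^d$ implies $\mu_e\ge|r|$.

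Let $x\ne\tilde x$ be equilibria, labeled so that $y_e(x)>y_e(\tilde x)$ for some $e$. Then
$$\mu_e(x)\le|r|\le\mu_e(\tilde x).\tag{10}$$
Suppose that $y_f(x)<y_f(\tilde x)$ for another step $f$. Then $\mu_e(x)\le\mu_f(x)$ and $\mu_f(\tilde x)\le\mu_e(\tilde x)$. This is impossible, because strict convexity ranks the slopes over two ordered steps strictly, and in the same way at every state.

Thus $x-\tilde x$ is a nonzero, nonnegative combination of shifts. Strict submodularity along the segment from $\tilde x$ to $x$ gives $\mu_e(x)>\mu_e(\tilde x)$, contradicting (10). ∎

## 5 Behavior above the threshold

From now on, $\kappa=R-1$ denotes the linear growth rate.

### 5.1 Regular networks

With one population we have $M=R_0$. The next result therefore shows that the constant $2$ is optimal in both Theorem 1 and Theorem 2.

**Theorem 3.** *Consider one population with largest exposure $R_0>2$ and another exposure $aR_0$, where $0<a<1$. Suppose that*
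$$(R_0-2)+a\,(R_0^2-3R_0+1)>0.\tag{11}$$
*For every sufficiently small $i_0$, there is a horizon at which the game is not submodular at the most active state. If these are the only two strategies, then at this horizon the game has at least three NE for an open interval of rewards $r\in(-1,0)$.*

*Proof.* Write $R=R_0$ and $b=aR$. Let everyone play $R$, and consider the shift from $b$ to $R$. Then $\Theta=I_R$ is logistic:
$$\Theta(t)=\frac{\kappa/R}{1+e^{-\kappa(t-t_m)}},\qquad g(t)=\frac{\kappa}{1+e^{\kappa(t-t_m)}},$$
where $t_m\to\infty$ as $i_0\to0$. Equations (6) and (7) give $\dot\rho=(R-b)S_b-R\Theta\rho$, while $\dot g=-R\Theta g$. Hence $\psi=\rho/g=h/\dot\Theta$ satisfies
$$\dot\psi=(R-b)S_b/g,\qquad\psi(0)=0.$$

Set $T=t_m+(2\kappa)^{-1}\log t_m$. Since $1/R\le S_b\le1$, we have
$$\psi(t_m)\ge\frac{(R-b)\,t_m}{R\kappa},\qquad 0\le\psi(T)-\psi(t_m)=O(\sqrt{t_m}).$$
As $\psi$ is increasing, for each fixed $v\ge0$ it follows that $h(T-v)/h(T)\to e^{\kappa v}$ when $i_0\to0$.

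Also, $b\Theta\to a\kappa$ uniformly on $[(t_m+T)/2,T]$, an interval whose length tends to infinity. Thus $S_b(T-v)\to1/(1+a\kappa)$ by (3). Solving (6) and applying Fatou's lemma, we obtain
$$\liminf_{i_0\to0}\frac{bJ_b(T)}{h(T)}\ge\frac{a^2R^2}{1+a\kappa}\int_0^\infty e^{-(1+a\kappa-\kappa)v}\,dv.$$
The right-hand side is infinite if $1+a\kappa\le\kappa$. Otherwise it exceeds $R$, because
$$a^2R-(1+a\kappa)(1+a\kappa-\kappa)=(1-a)\big[(R-2)+a(R^2-3R+1)\big]>0.$$
Since $J_R\le h$, we conclude that $bJ_b(T)>RJ_R(T)$ for small $i_0$. This violates (8).

Now suppose that there are only two strategies. Let $y$ be the share playing $R$, and put
$$\mu(y)=\frac{RI_R(T)-bI_b(T)}{R-b}>0.$$
Exposure $R$ is strictly better exactly when $\mu(y)<|r|$. We have shown that $d\mu/dy<0$ at $y=1$. Moreover, $\mu(1)<1$ for small $i_0$, since $H_R(T)-H_b(T)\to(1-a)/(1+a\kappa)>0$.

Choose $y_0<1$ with $\mu(1)<\mu(y_0)<1$, and take any $|r|\in(\mu(1),\mu(y_0))$. Then $y=1$ is an NE. The intermediate value theorem gives a second NE in $(y_0,1)$. A third is $y=0$ if $\mu(0)\ge|r|$, and otherwise lies in $(0,y_0)$. ∎

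For every $R_0>2$, condition (11) holds for small $a$. Its left-hand side is affine in $a$ and equals $R_0^2-2R_0-1$ at $a=1$. It therefore holds for all $a\in(0,1)$ once $R_0\ge1+\sqrt2$. For example, the exposures $\{2,3\}$ give a counterexample to [1, Theorem 6] that also satisfies the endemicity condition $\theta^d_i\ge1$ used there.

Both payoffs decrease in $y$. The fully active equilibrium is thus the worst one for every player, and it is sustained by the risk that it creates.

### 5.2 Networks with hubs

We need an estimate for the early phase. Put $P(t)=\int_0^tp$. By (7),
$$0\le\rho(t)=P(t)-\int_0^t\langle\theta J\rangle\le P(t).\tag{12}$$

**Lemma 4.** *Let $R\ge3/2$ and $\varepsilon=Mi_0\le1/10$. The first time $t_*$ at which $M\Theta=1/5$ is finite, and $t_*\ge\kappa^{-1}\log(1/(5\varepsilon))$. On $[0,t_*]$, we have $g\ge0.3$ and $P$ is increasing. With $P_*=P(t_*)>0$,*
$$|P(t)/P_*-1|\le2|t-t_*|/t_*\qquad\text{for all }t\ge0.$$

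*Proof.* Before $t_*$, we have $Q\le M\Theta\le1/5$, so $0.3\le g\le\kappa$. This gives the claims about $t_*$ and $g$.

Since $\Theta$ increases on $[0,t_*]$, (1) gives $I\le i_0+u$ and $I'\le\Theta$ there. Thus $H'=1-I-\theta I'\ge1/2$ for $\theta\le M$, and $p\ge(\beta-\alpha)/2$ on $[0,t_*]$. At all times, $|H'|\le1$ gives $|p|\le\beta-\alpha$. The last claim follows. ∎

Applying $\delta$ to (3) at time $T$ gives
$$J_\theta(T)=\theta\Big[(1-i_0)\,\delta z(T)\,e^{-T-\theta z(T)}+\int_0^T\delta z(v)\,e^{-v-\theta z(v)}\,dv\Big],\qquad \delta z(v)=\int_{T-v}^T\rho\,\Theta.\tag{13}$$

**Theorem 4.** *For every $R>2$ and $q>1$, there is a constant $K(R,q)$ with the following property. Suppose that $R(x)=R$, and that some population has exposures $\theta_1$ and $q\theta_1$ with $\theta_1\ge K\langle\theta^2\rangle$. Then, for every sufficiently small $i_0$, there is a horizon at which (8) fails for this pair under every shift.*

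*Proof.* Let $\zeta(v)=(1-e^{-\kappa v})/\kappa$, and define
$$\Psi(w)=w^2\int_0^\infty\zeta(v)e^{-v-w\zeta(v)}dv=w^2\int_0^{1/\kappa}\zeta\,(1-\kappa\zeta)^{1/\kappa-1}e^{-w\zeta}\,d\zeta.$$
The factor $(1-\kappa\zeta)^{1/\kappa-1}$ is integrable, and it equals $1+(\kappa-1)\zeta+O(\zeta^2)$ near zero. Hence
$$\Psi(w)=1+\frac{2(R-2)}w+O(w^{-2})\qquad(w\to\infty).\tag{14}$$
Since $R>2$, we can fix $w\ge1$ with $\Psi(qw)<\Psi(w)$.

Suppose that no $K$ works. Then there is a sequence of games and states with $\nu=\langle\theta^2\rangle/\theta_1\to0$, each violating the conclusion for arbitrarily small seeds. Choose such seeds so small that $\varepsilon=Mi_0\to0$ and $\log(M/\theta_1)=o(\log(1/\varepsilon))$. All limits below are taken along this sequence.

Let $T$ be the first time at which $\theta_1\Theta=w$. Before $T$, we have $I_\theta\le i_0+\theta w/\theta_1$, so $Q\le\varepsilon+w\nu\to0$. Thus $g\to\kappa>1$ uniformly before $T$. Consequently $T$ is eventually finite, $T\to\infty$, and $\theta_1z(v)\to w\zeta(v)$ for each fixed $v$. By assumption, we can choose in each game a shift for which (8) holds at $T$.

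Since eventually $g\ge1$, we have $0\le T-t_*\le\log(5wM/\theta_1)=o(t_*)$. Lemma 4 and (12) then give $\rho\le2P_*$ on $[0,T]$. By (6), $J_\theta\le2P_*\theta\Theta$ there, so
$$\int_0^T\langle\theta J\rangle\le2P_*\langle\theta^2\rangle\Theta(T)=2w\nu P_*=o(P_*).$$
Using Lemma 4 and (12) again, $\rho(T-v)/P_*\to1$ uniformly for bounded $v$.

We can now pass to the limit in (13). Dominated convergence applies because $\theta\,\delta z\,e^{-\theta z}\le2P_*$. For $k\in\{1,q\}$, it gives
$$\frac{kJ_{k\theta_1}(T)}{P_*}\to\frac{\Psi(kw)}w.$$
Since $\Psi(qw)<\Psi(w)$, inequality (8) eventually fails, a contradiction. ∎

**Corollary 2.** *Take a degree distribution with unbounded support and $\sum_dd^2m^d<\infty$. Truncate it at a degree $D$ in its support and renormalize. Give all players the same finite strategy set, with at least two positive activity levels, and choose $\lambda$ so that $R_0$ has a prescribed value.*

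*(i) If $R_0<2$, then for every $D$ and every sufficiently small seed, the game is submodular at all states and horizons.*

*(ii) If $R_0>2$, then for every sufficiently large $D$ and every sufficiently small seed, it fails to be submodular at the most active state for some horizon.*

*In both cases, the bound on the seed may depend on $D$.*

*Proof.* Part (i) is Theorem 1. For (ii), $\lambda$ has a positive limit as $D\to\infty$. The two largest exposures of population $D$ therefore grow linearly in $D$, and their ratio is fixed. By dominated convergence, $\langle\theta^2\rangle=O\big(\sum_{d\le D}d^3m^d\big)=o(D)$. Theorem 4 applies. ∎

The same threshold thus arises at two different stages of an outbreak. In Theorem 4, hubs become fatalistic while the epidemic is still growing exponentially. In Theorem 3, fatalism appears as the epidemic settles toward its endemic level.

### 5.3 Large seeds

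A bound on $Mi_0$ cannot be omitted from Theorem 1, whatever the reproduction number.

**Proposition 1.** *For every $q>1$, there is a constant $K(q)$ with the following property. If $i_0\le1/2$ and some population has exposures $\theta_1$ and $q\theta_1$ with $\theta_1i_0\ge K$, then at every state the game fails to be submodular for some horizon.*

*Proof.* Fix $w>0$ such that $\omega=e^{-w}-q^2e^{-qw}>0$, and let $K>w$. Since $\Theta\ge i_0e^{-t}$, there is a time $T\le-\log(1-w/K)$ with $\theta_1\int_0^T\Theta=w$. Using $0\le\delta z(v)\le\delta z(T)$ in (13), we obtain
$$\theta_1J_{\theta_1}(T)-q\theta_1J_{q\theta_1}(T)\ge\theta_1^2\,\delta z(T)\Big(\tfrac12e^{-T}\omega-q^2T\Big).$$
This is positive when $K$ is large. ∎

## 6 Random broadcast times

Suppose now that the players know only that the first broadcast arrives at rate $\tau$. They use the expected payoffs
$$\bar F^d_i(x)=\int_0^\infty\tau e^{-\tau T}F^d_i(x,T)\,dT.$$

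**Theorem 5.** *Fix the degree distribution, the strategy sets, $\lambda$ and $\tau>0$, with no restriction on $R_0$. For all sufficiently small $i_0$, the game with payoffs $\bar F$ is strictly submodular at every social state.*

*Proof.* There are finitely many shifts and pairs $\theta_1<\theta_2$, so fix one of each. Put $C=\theta_2I_{\theta_2}-\theta_1I_{\theta_1}>0$. By (6) and (12), $0\le J_\theta(t)\le M^2t$ for $\theta\le M$, so we may differentiate under the integral. We must show that $\int_0^\infty e^{-\tau t}\delta C\,dt>0$.

Take $Mi_0\le1/20$. Theorem 1 covers the states with $R\le3/2$. For the others, Lemma 4 applies and $1/2\le\kappa\le M$. The estimates below are uniform over these states as $i_0\to0$.

We first show that the shift acts as a translation in time. Put
$$U=J/P_*-\dot I/\kappa,\qquad \xi=\rho/P_*-g/\kappa,\qquad \Omega(t)=\int_0^t\Theta|\xi|.$$
By (6) and (9), $\dot U=-(1+u)U+uS\xi$, with $U(0)=O(i_0)$. Thus, for $\theta\le M$,
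$$|U(t)|+\int_0^t|U|\le O(i_0)+M\Omega(t).$$
By (4) and (12), $\xi(t)=P(t)/P_*-1+Ri_0/\kappa-\int_0^t\langle\theta U\rangle$. Lemma 4 then gives
$$\dot\Omega\le\Theta\,\big(2|t-t_*|/t_*+O(i_0)+M^2\Omega\big).$$
We have $t_*\to\infty$ and $\Theta(t)\le\min\{1,e^{0.3(t-t_*)}\}$. For each fixed $A>0$, Gronwall's inequality therefore gives $\Omega(t_*+A)\to0$. Hence
$$\delta C/P_*-\dot C/\kappa\to0\quad\text{uniformly on }[0,t_*+A].\tag{15}$$

On $[0,t_*]$, we have $B+Q\le2/5$, so $\delta C\ge0$ by Lemma 2. For $s\ge0$ and $t_*\ge2$, (6), (12) and Lemma 4 give $\delta C(t_*+s)\ge-M^2P_*(1+s)$. Combining these bounds with (15),
$$\frac{e^{\tau t_*}}{P_*}\int_0^\infty e^{-\tau t}\delta C\,dt\ \ge\ \frac1\kappa\int_{-A}^Ae^{-\tau\max(s,0)}\dot C(t_*+s)\,ds-M^2\int_A^\infty(1+s)e^{-\tau s}ds-o(1).\tag{16}$$
Integration by parts shows that the first integral on the right is at least
$$\tau\int_0^Ae^{-\tau s}C(t_*+s)\,ds-C(t_*-A).$$
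Here $C(t_*-A)\le M(i_0+e^{-0.3A})$. Concavity in $\theta$ gives $I_{\theta_2}\ge\theta_2I_M/M\ge\theta_2\Theta/M$. Together with $\dot I\ge-I$, this yields
$$C(t_*+s)\ge(\theta_2-\theta_1)I_{\theta_2}(t_*+s)\ge\frac{(\theta_2-\theta_1)\theta_2}{5M^2}\,e^{-s}.$$
The right-hand side of (16) is therefore positive if we first take $A$ large and then take $i_0$ small. ∎

For a small seed, extra activity mainly brings the outbreak forward. At a known deadline, this can move a player past the moment at which caution is most valuable. Under a memoryless clock, it mainly raises the probability that the outbreak arrives before the broadcast, which makes caution more valuable.

## 7 Conclusion

We have shown that $R_0=2$ is the sharp network-independent threshold for strategic substitutes in the game up to the first broadcast, started from a small uniform seed. Below it, the game is submodular for every degree distribution and every horizon. Above it, sufficiently large hubs become fatalistic at some horizon, and even a regular network can have several equilibria. For small seeds, averaging over an exponential broadcast time removes the effect.

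Some cases remain open. We have settled the boundary value $R_0=2$ only when $M\le2$, which includes regular networks. Our result for later broadcasts also requires $M\le2$. Finally, the proofs use the fact that all classes face the same link prevalence $\Theta$, and we make no claim about networks with degree correlations.
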